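\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\xt}[1]{x^{(#1)}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}

\title{Dual Coordinate Ascent without Randomization:\\ An Almost Optimal Fixed Update Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual coordinate ascent is normally run with random block selection, because a cyclic sweep over $K$ blocks can be $K^2$ times slower.
We construct an explicit order, depending only on $K$, under which the unmodified update solves every convex quadratic dual problem of condition number $\kappa$ in $K^{o(1)}(K\sqrt{\kappa}+\kappa)\log(1/\epsilon)$ block updates.
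Up to the factor $K^{o(1)}$, this is the rate of random selection when $\kappa\ge K^2$.
When $\kappa\le K^2$, it is the worst-case rate of Nesterov's batch method, reached without momentum.
We prove that every fixed order needs $\Omega(K\sqrt\kappa+\kappa)$ updates.
The upper bound also covers the Gauss--Seidel and Kaczmarz methods, alternating projections and Gibbs samplers.
For ill-conditioned problems with arbitrary convex losses and nonsmooth structured regularizers, a simpler order comes within a factor $\sqrt K$ of the random rate.

\noindent{\bf Keywords}: Dual Coordinate Ascent, Update Order, Derandomization, Exponential Convergence, Structured Regularization.
\end{abstract}

\section{Introduction}
This paper asks how much dual coordinate ascent loses when its random choice of blocks is replaced by the best sequence fixed in advance.
Dual coordinate methods are attractive in regularized learning because an iteration reads only one sample or one sub-batch.
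With $K$ blocks and condition number $\kappa$ (Assumption~\ref{ass}), uniformly random selection reaches relative accuracy $\epsilon$ in $O((K+\kappa)\log(1/\epsilon))$ iterations \citep{SZ13,FQ20}.
\citet{Suz13} carried this approach over to structured regularizers.
That work observes that its guarantee does not cover cyclic selection, and concludes that the sub-batch should be drawn at random.

Later results support this advice.
\citet{SY16} found quadratic problems on which every cyclic order needs $\Omega(K^2\kappa)$ updates.
Sweeping forward and then backward does not help \citep{XXS19}.
\citet{SY16} asked whether a large gap holds for all deterministic coordinate methods, or whether one of them comes close to the randomized method.

We answer this question for data-independent orders, and the answer has a threshold.
On quadratic problems, the best such order needs $K\sqrt\kappa+\kappa$ updates to halve the error, up to a factor $2^{O(\sqrt{\log K})}$.
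Thus randomization gives no polynomial advantage once $\kappa\ge K^2$, whereas for $K\le\kappa\le K^2$ it gains a factor of about $K/\sqrt\kappa$.
Our order uses no information about the data, the condition number or the target accuracy.
Table~\ref{tab} lists the bounds, including those for non-quadratic problems.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Order & Problem class & Block updates\\
\hline
random (known) & convex & $O(K+\kappa)$\\
cyclic (known) & quadratic & $\Omega(K^2\kappa)$ for large $\kappa$\\
\hline
ours (Theorem~\ref{th:main}) & quadratic & $K^{o(1)}(K\sqrt\kappa+\kappa)$\\
any fixed order (Theorem~\ref{th:lower}) & quadratic & $\Omega(K\sqrt\kappa+\kappa)$\\
ours (Theorem~\ref{th:convex}) & $L$-smooth separable terms & $K^{o(1)}(1+L)(\kappa+K^2)$\\
ours (Theorem~\ref{th:convex}) & convex & $O(\sqrt K\,\kappa+K^{9/4})$\\
\hline
\end{tabular}
\caption{Worst-case number of updates needed to halve the error.}
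\label{tab}
\end{table}

\section{Structured Regularization and the Dual Block Update}
We consider the learning problem
\begin{equation}\label{eq:primal}
\min_{w}\ \frac1n\sum_{i=1}^n f_i(z_i^\top w)+\psi(B^\top w)+\frac\mu2\|w\|^2,
\end{equation}
where $f_i$ and $\psi$ are finite convex functions and $\mu>0$.
Overlapped group penalties and graph guided penalties can be written as $\psi(B^\top w)$ with a simple $\psi$.
Let $Z=[z_1,\dots,z_n]$ and $\rho=1/(n\mu)$. The Fenchel dual of \eqref{eq:primal} is
\begin{equation}\label{eq:dual}
\min_{\alpha,y}\ \sum_{i=1}^n f_i^*(\alpha_i)+n\psi^*(y/n)+\frac\rho2\|Z\alpha+By\|^2,
\end{equation}
and the predictor is $w=-\rho(Z\alpha+By)$.
This objective is the augmented Lagrangian used by \citet{Suz13}, with the multiplier set to zero.
Because of the ridge term, no multiplier update is needed.

Split $(\alpha,y)$ into $K$ blocks over which the first two terms of \eqref{eq:dual} separate.
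The blocks are sub-batches of samples, together with $y$ or its groups.
A block update minimizes \eqref{eq:dual} over block $k$, with an added proximal term given by a matrix $G_k\succeq0$.
Let $Z_k$ hold the columns of $[Z,B]$ belonging to that block, and suppose that $H_k=\rho Z_k^\top Z_k+G_k\succ0$.
The choice $G_k=0$ is exact minimization, and a scalar $H_k$ gives the linearized update.

Rescale block $k$ by $H_k^{1/2}$ and put $A_k=\sqrt\rho\,Z_kH_k^{-1/2}$. The problem and the update become
\begin{gather}
\min_x\ D(x)=\frac12\|Ax\|^2+\sum_{k=0}^{K-1}g_k(x_k),\qquad Ax=\sum_kA_kx_k,\quad\|A_k\|\le1,\label{eq:D}\\
x_k\leftarrow\prox(x_k-A_k^\top Ax\,|\,g_k),\label{eq:update}
\end{gather}
where $\prox(q|g)=\arg\min_\xi\{\frac12\|\xi-q\|^2+g(\xi)\}$.

From now on, \eqref{eq:D} is any problem of this form with closed proper convex $g_k$ and a nonempty solution set $X^*$.
We assume $D(\xt0)<\infty$ and write $E(x)=D(x)-\min D$.
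Optimality of $x^*\in X^*$ gives $E(x)\ge\frac12\|A(x-x^*)\|^2$.
For \eqref{eq:primal} this reads $E(x)\ge\frac{n\mu}2\|w-w^*\|^2$, so a bound on $E$ also bounds the error of the predictor.

Suppose that step $t$ updates block $k=k_t$. We set
\begin{gather*}
u_t=A\xt t,\qquad \Delta_t=\xt t_k-\xt{t-1}_k,\qquad \delta_t=D(\xt{t-1})-D(\xt t),\\
s_t=-A_k^\top u_{t-1}-\Delta_t,\qquad \eta_t=g_k(\xt{t-1}_k)-g_k(\xt t_k)+\langle s_t,\Delta_t\rangle.
\end{gather*}

\begin{Lemma}\label{lem:step}
We have $s_t\in\partial g_k(\xt t_k)$, $\eta_t\ge0$, and
\begin{gather}
g_k(\xi)\ge g_k(\xt{t-1}_k)+\langle s_t,\xi-\xt{t-1}_k\rangle-\eta_t\quad\text{for all }\xi,\label{eq:subgrad}\\
\delta_t=\eta_t+\|\Delta_t\|^2-\tfrac12\|A_k\Delta_t\|^2\ \ge\ \eta_t+\tfrac12\|\Delta_t\|^2.\label{eq:descent}
\end{gather}
\end{Lemma}
\begin{proof}
The inclusion is the optimality condition of \eqref{eq:update}.
Substituting the definition of $\eta_t$ into the subgradient inequality at $\xt t_k$ gives \eqref{eq:subgrad}, and the choice $\xi=\xt{t-1}_k$ gives $\eta_t\ge0$.
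For \eqref{eq:descent}, expand $\frac12\|u_{t-1}+A_k\Delta_t\|^2$ and use $\|A_k\|\le1$.
\end{proof}

\section{Proposed Method: Dual Coordinate Ascent in a Mirrored Order}
Let $K=2^b$ with $b\ge1$.
Other values of $K$ are handled by adding empty blocks, which at most doubles $K$ and $\kappa$.
A \emph{word} is a finite sequence of block indices, and $\overline W$ is the word $W$ read backward.

\subsection{Pairwise Balanced Passes}
Identify $\{0,\dots,K-1\}$ with the field $\mathbb F_K$ so that addition is bitwise exclusive or.
Let $\omega$ generate its multiplicative group.
For $r=0,\dots,K-1$, the $r$-th list of blocks is
\[
\omega^r\cdot0,\quad\omega^r\cdot1,\quad\dots,\quad\omega^r\cdot(K-1),
\]
with products taken in the field. Each list is a permutation.
Write the $K$ lists one after another on the $K^2$ leaves of a complete binary tree.
The leaves have height $0$ and the root has height $2b$.
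The node of height $b$ above the $r$-th list is called \emph{pass $r$}.

\subsection{Nested Mirroring}
Fix a set $\calH\subseteq\{1,\dots,2b\}$ of mirror heights.
The word of a leaf is its label.
A node of height $h$ whose children have words $W'$ and $W''$ has the word
\begin{equation}\label{eq:word}
W'W''\quad\text{if }h\notin\calH,\qquad\qquad W'W''\,\overline{W'W''}\quad\text{if }h\in\calH.
\end{equation}
The order repeats the word of the root forever. Its period is $MK^2$, where $M=2^{|\calH|}$.

For example, when $K=4$ the lists are $0123$, $0231$, $0312$ and $0123$.
With $\calH=\{1,2\}$, pass $0$ has the word $0110\,2332\,2332\,0110$.
Our main choice of mirror heights is
\[
m=\lceil\sqrt b\,\rceil,\qquad\calH^\star=\{m,2m,3m,\dots\}\cap[1,2b],\qquad\text{for which }M\le4^{\sqrt b}.
\]
The method is summarized in Algorithm~\ref{alg}.
The indices can be generated by a recursion of depth $2b$, so the word need not be stored.

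\begin{algorithm}[h]
\caption{Dual coordinate ascent in a mirrored order}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} mirror heights $\calH$, initial point $x$. Set $u=Ax$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Let $k$ be the $t$-th letter of the repeated root word \eqref{eq:word}.
\STATE Set $\Delta=\prox(x_k-A_k^\top u\,|\,g_k)-x_k$.
\STATE Update $x_k\leftarrow x_k+\Delta$ and $u\leftarrow u+A_k\Delta$.
\ENDFOR
\STATE {\bfseries Output:} $x$, and $w=-\sqrt\rho\,u$ for problem \eqref{eq:primal}.
\end{algorithmic}
\end{algorithm}

The idea behind the construction is as follows.
A deterministic order stalls when $u$ keeps moving so that each block looks optimal at the moment it is visited.
Such motion can be cheap: $\ell$ aligned steps of length $1/\ell$ move $u$ a unit distance while decreasing $D$ by only about $1/\ell$.
For a quadratic problem this cannot happen along a palindrome, where the squared displacement of $u$ is at most twice the decrease of $D$.
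Mirroring at every $m$-th height limits cheap motion at every time scale.
The field multiplications then ensure that the remaining motion cannot hide the same error vector in many passes.

\section{Linear Convergence and its Optimality}
We use a growth condition that allows non-unique dual solutions.

\begin{Assumption}\label{ass}
There is $\kappa\ge1$ such that $E(x)\ge\frac K{2\kappa}\dist(x,X^*)^2$ whenever $D(x)\le D(\xt0)$.
\end{Assumption}

For example, take $\psi=0$, $\|z_i\|\le1$, $\gamma$-smooth losses with $\gamma\ge\mu$, and one sample per block with $H_k=\rho$.
Then $K=n$, and the assumption holds with the usual condition number $\kappa=\gamma/\mu$.

\begin{Theorem}\label{th:main}
Suppose that every $g_k$ is a convex quadratic function and that Assumption~\ref{ass} holds.
Let $0<\epsilon\le1/2$.
Then Algorithm~\ref{alg} with $\calH=\calH^\star$ satisfies $E(\xt T)\le\epsilon E(\xt0)$ for all
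\[
T\ \ge\ 40\,(b+1)^2\,16^{\sqrt b}\,\big(K\sqrt\kappa+\kappa\big)\log(1/\epsilon),\qquad b=\log_2K.
\]
\end{Theorem}

Neither of the two terms can be removed by choosing another order, even for exact minimization over single coordinates.

\begin{Theorem}\label{th:lower}
Let $K\ge2$ and $\kappa\ge2^{10}$, and let $k_1,k_2,\dots$ be any sequence of indices.
There are a problem \eqref{eq:D} with one-dimensional blocks, unit vectors $A_k$ and $g_k=0$, and an initial point, such that Assumption~\ref{ass} holds and
\[
E(\xt T)\ge\tfrac12E(\xt0)>0\qquad\text{for all }T\le2^{-11}\big(K\sqrt\kappa+\kappa\big).
\]
\end{Theorem}

For $\kappa<K^2$, the hard instance has a non-unique minimizer, as the dual of an overdetermined linear system does.
We next turn to general losses and regularizers.

\begin{Theorem}\label{th:convex}
Suppose that Assumption~\ref{ass} holds, and let $0<\epsilon\le1/2$.
Algorithm~\ref{alg} reaches $E(\xt T)\le\epsilon E(\xt0)$ within the following numbers of updates.
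\begin{enumerate}
\item[(a)] If every $g_k$ has an $L$-Lipschitz gradient and $\calH=\calH^\star$, then
\[T\le2^{O(\sqrt{\log K})}(1+L)(\kappa+K^2)\log(1/\epsilon).\]
\item[(b)] If the $g_k$ are arbitrary closed proper convex functions and $\calH=\{\lceil b/2\rceil\}$, then
\[T=O\big((\sqrt K\,\kappa+K^{9/4})\log(1/\epsilon)\big).\]
\end{enumerate}
All hidden constants are absolute.
\end{Theorem}

The proofs are in the appendices.
For comparison, a batch iteration costs $K$ block operations, and $\|A\|^2$ can be as large as $K$ when samples are correlated.
The batch proximal gradient method then needs about $K\kappa$ block operations per halving, and its accelerated version needs about $K\sqrt\kappa$.
So for $\kappa\ge K^{7/4}$, part (b) improves on the worst-case cost of the batch gradient method by a factor $\sqrt K$.

\section{Related Works}
The closest work is that of \citet{SY16}.
Their example is invariant under permutations of the coordinates, so no single permutation, however well chosen, repairs the cyclic rule.
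\citet{XXS19} show that two symmetrized sweeps are slow as well.
Both results concern orders that repeat one sweep.
\citet{LW16} show that fresh random permutations repair the example, and \citet{OZ17} use a matrix-dependent permutation to remove a logarithmic factor from the cyclic bound.
The Gauss--Southwell rule is deterministic and at least as fast as random selection \citep{Nut15}, but it inspects all partial derivatives at every step.
We know of no earlier data-independent order that approaches the random rate for all data matrices.

A second line of work changes the update.
Accelerated random coordinate methods need only about $K+\sqrt{K\kappa}$ steps \citep{LS13}, and our method does not compete with them or with Krylov methods.
For finite sums of general smooth components, \citet{WS16} prove a deterministic oracle lower bound of order $K\sqrt\kappa$.
Theorem~\ref{th:lower} differs in that its components have rank one.
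Nested step-size schedules can accelerate gradient descent without momentum \citep{AP23}.
Here the step size stays fixed and only the order changes.

The ingredients of our proof have classical sources.
That a forward--backward sweep is a self-adjoint positive operator underlies the symmetric Gauss--Seidel method; see \citet{LST19}.
The field multiplications are a form of universal hashing \citep{CW79}.
The dyadic decomposition is that of the Rademacher--Menshov inequality.
Nested reversal with overhead $2^{O(\sqrt{\log K})}$ resembles the reversible simulation of \citet{Ben89}.

\section{Examples}
\subsection{Linear Systems, Projections and Gibbs Samplers}
Let $N=A^\top A$ have unit diagonal and let the $g_k$ be linear.
Then \eqref{eq:update} is the Gauss--Seidel update for a consistent system with matrix $N$, and $u$ follows the Kaczmarz method.
Theorem~\ref{th:main} applies with $\kappa=K/\lambda$, where $\lambda$ is the least nonzero eigenvalue of $N$.
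The same quantity governs the randomized versions \citep{LL10}.
Since the blocks may have any dimension, we also obtain a statement about products of projections.

\begin{Corollary}
Let $\Pi_0,\dots,\Pi_{K-1}$ be orthogonal projections in a Euclidean space, and let $\Pi$ project onto the intersection of their ranges.
Suppose that $\|\frac1K\sum_k\Pi_k-\Pi\|\le1-1/\kappa$.
Then $\|\Pi_{k_T}\cdots\Pi_{k_1}-\Pi\|^2\le\epsilon$ for the order and the values of $T$ in Theorem~\ref{th:main}.
\end{Corollary}
\begin{proof}
Take $A_k=I-\Pi_k$ and $g_k=0$. Then $u_t=\Pi_{k_t}u_{t-1}$.
The range of $A$ is that of $I-\Pi$, and $AA^\top\succeq(K/\kappa)(I-\Pi)$, which gives Assumption~\ref{ass}.
\end{proof}

In a Gibbs sampler for a distribution $\pi$ on a finite product space, resampling one coordinate is an orthogonal projection in $L^2(\pi)$.
For an irreducible sampler, $\kappa$ is the relaxation time of the random scan.
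A cyclic scan can require $K^2$ times as many single-site updates \citep{GM24}.
By the corollary, one fixed scan halves the $\chi^2$-divergence for every such $\pi$ within $K^{o(1)}(K\sqrt\kappa+\kappa)$ updates.

\subsection{Regularized Learning}
In the example following Assumption~\ref{ass}, Theorem~\ref{th:main} solves ridge regression in $n^{o(1)}(n\sqrt\kappa+\kappa)\log(1/\epsilon)$ one-sample updates.
If the scalar losses are $\gamma$-smooth and $\sigma$-strongly convex, Theorem~\ref{th:convex}(a) applies with $L=n\mu/\sigma$.
This is at most one when $\gamma/\sigma\le\kappa/n$.

Part (b) covers the logistic and smoothed hinge losses.
It also covers overlapped group and graph guided penalties whenever Assumption~\ref{ass} holds.
With the linearized update it needs only products with $B$ and $B^\top$ and the proximal operation of the simple function $\psi$.

\section{Conclusion}
We gave an explicit update order for dual coordinate ascent and showed that, on quadratic problems, it is optimal among fixed orders up to a subpolynomial factor.
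The threshold at which a fixed order catches up with random selection is $\kappa=K^2$.
These are asymptotic worst-case statements; we have not optimized the constants or measured practical performance.

For nonsmooth $g_k$, a factor $\sqrt K$ remains between our upper and lower bounds at large $\kappa$.
We also do not know whether the factor $2^{O(\sqrt{\log K})}$ can be removed.
Finally, our analysis does not treat the multiplier update, which is needed when \eqref{eq:primal} has no ridge term.

\appendix
\section{Appendix: Proofs of Theorems \ref{th:main} and \ref{th:convex}}
A \emph{run} of a word applies the updates \eqref{eq:update} in the order given by that word.
Its \emph{progress} is the total decrease of $D$.
In the quadratic case, $N$ denotes the Hessian of $D$ and $\|v\|_N^2=v^\top Nv$.
Then $E(x)=\frac12\|x-x^*\|_N^2$ for every $x^*\in X^*$, and $\|Av\|\le\|v\|_N$.

\medskip\noindent{\it Step 1 (Displacement along a palindrome).}

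\begin{Lemma}\label{lem:pal}
Let a run of a word $W\overline W$ lead from $x$ to $x'$ with progress $P$.
Then $\|A(x'-x)\|^2\le cP$ in each of the following cases.
\begin{enumerate}
\item[(i)] The $g_k$ are quadratic, and $c=2$. In this case we even have $\|x'-x\|_N^2\le2P$.
\item[(ii)] The letters of $W$ are distinct, and $c=2$.
\item[(iii)] The gradients $\nabla g_k$ are $L$-Lipschitz, no letter occurs more than $M$ times in $W\overline W$, and $c=2+4LM$.
\end{enumerate}
The same bounds hold for a word of one letter.
\end{Lemma}
\begin{proof}
(i) Let $Q_k$ be the Hessian of $g_k$, let $C_k$ be the $k$-th block column of $N^{1/2}$, and put $e=N^{1/2}(x-x^*)$.
An update of block $k$ solves $(I+Q_k)\Delta=-C_k^\top e$. It therefore multiplies $e$ by
\[
F_k=I-C_k(I+Q_k)^{-1}C_k^\top.
\]
Since $C_k^\top C_k=A_k^\top A_k+Q_k\preceq I+Q_k$, we have $0\preceq F_k\preceq I$.
The run of $W\overline W$ multiplies $e$ by $S=F^\top F$, where $F$ is the product of the $F_k$ along $W$.
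Hence $0\preceq S\preceq I$, which is also true of $S=F_k$ for a single letter.
The inequality $(I-S)^2\preceq I-S^2$ now gives
\[
\|x'-x\|_N^2=\|e-Se\|^2\le\|e\|^2-\|Se\|^2=2P.
\]

(ii), (iii) For a single letter, use \eqref{eq:descent}.
Otherwise number the steps $1,\dots,2\ell$, and put $t'=2\ell+1-t$ and $S_t=u_{t'}-u_{t-1}$.
Then $S_1=A(x'-x)$ and $S_{\ell+1}=0$.
For $t\le\ell$, steps $t$ and $t'$ update the same block $k$, so
\[
S_t-S_{t+1}=A_k(\Delta_t+\Delta_{t'}),\qquad
S_t+S_{t+1}=2(u_{t'-1}-u_{t-1})+A_k(\Delta_{t'}-\Delta_t).
\]
Take the inner product of these identities, and use $A_k^\top u_{t-1}=-s_t-\Delta_t$ and its analogue for $t'$.
With \eqref{eq:descent}, this gives
\[
\|S_t\|^2-\|S_{t+1}\|^2=2\langle s_t-s_{t'},\Delta_t+\Delta_{t'}\rangle+2(\delta_t-\eta_t)-2(\delta_{t'}-\eta_{t'}).
\]
Since $\delta_{t'}\ge\eta_{t'}$, summation yields
\begin{equation}\label{eq:mirror}
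\|S_1\|^2\le2P+2\sum_{t\le\ell}\big(\langle s_t-s_{t'},\Delta_t+\Delta_{t'}\rangle-\eta_t\big).
\end{equation}

In case (ii), block $k$ changes only at steps $t$ and $t'$, so $\Delta_t+\Delta_{t'}=x_k'-x_k$.
Lemma~\ref{lem:step} gives
\[
g_k(x_k')\ge g_k(x_k)+\langle s_t,x_k'-x_k\rangle-\eta_t,\qquad
g_k(x_k)\ge g_k(x_k')-\langle s_{t'},x_k'-x_k\rangle.
\]
Adding them shows that every summand in \eqref{eq:mirror} is nonpositive.

In case (iii), let $\tau_k=\sum_{t:k_t=k}\|\Delta_t\|$.
Then $\|s_t-s_{t'}\|\le L\tau_k$, and the sum in \eqref{eq:mirror} is at most
$L\sum_k\tau_k^2\le LM\sum_t\|\Delta_t\|^2\le2LMP$.
\end{proof}

For a height $h$, let $h^-$ be the largest element of $\calH\cup\{0\}$ with $h^-\le h$.
The word of a node of height $h$ is a concatenation of $2^{h-h^-}$ words of height $h^-$, each a palindrome.
Suppose that Lemma~\ref{lem:pal} applies to them with constant $c$.
By the Cauchy--Schwarz inequality, a run of the whole word satisfies
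\begin{equation}\label{eq:ch}
\|A(x'-x)\|^2\le c_hP,\qquad c_h=2^{h-h^-}c.
\end{equation}
In the quadratic case, the left-hand side may be replaced by $\|x'-x\|_N^2$.

\medskip\noindent{\it Step 2 (An inequality for one pass).}

\begin{Lemma}\label{lem:pass}
Suppose that \eqref{eq:ch} holds for all nodes of height $h<b$, and let $\sqrt\Gamma\ge\sqrt2+\sum_{h<b}\sqrt{c_h}$.
There are seminorms $\beta_0,\dots,\beta_{K-1}$, independent of the iterates, such that
\begin{equation}\label{eq:frame}
\sum_{r=0}^{K-1}\beta_r(v)^2\le2K\|v\|^2\qquad\text{for all }v,
\end{equation}
and every run of pass $r$ that starts at $x$ and has progress $P$ satisfies
\begin{equation}\label{eq:pass}
D(x)-D(x-v)\le\Gamma P+\sqrt{\Gamma P}\,\beta_r(v)\qquad\text{for all }v.
\end{equation}
\end{Lemma}
\begin{proof}
Put $q_k=A_kv_k-Av/K$. Then $\sum_kq_k=0$ and $\sum_k\|q_k\|^2\le\|v\|^2$.
We identify a node $\nu$ within a pass with the set of labels below it, and define
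\[
\beta_{r,h}(v)^2=\sum_{\substack{\nu\text{ of height }h\\ \text{in pass }r}}\Big\|\sum_{k\in\nu}q_k\Big\|^2,\qquad
\beta_r(v)=\frac1{\sqrt\Gamma}\Big(\sqrt2\,\|v\|+\sum_{h<b}\sqrt{c_h}\,\beta_{r,h}(v)\Big).
\]

The set $V_h=\{0,\dots,2^h-1\}$ is an additive subgroup of $\mathbb F_K$.
Two labels $k\ne k'$ lie below the same node of height $h$ in pass $r$ exactly when $\omega^{-r}(k-k')\in V_h$.
This happens for exactly $2^h-1$ of the values $r=0,\dots,K-2$. Therefore
\[
\sum_{r=0}^{K-2}\beta_{r,h}(v)^2=(K-1)\sum_k\|q_k\|^2+(2^h-1)\sum_{k\ne k'}\langle q_k,q_{k'}\rangle=(K-2^h)\sum_k\|q_k\|^2.
\]
Pass $K-1$ repeats pass $0$, so the sum over all passes is at most $2K\|v\|^2$.
Minkowski's inequality gives \eqref{eq:frame}.

For \eqref{eq:pass}, let $u=Ax$ and let $t_k$ be the first step of the run that updates block $k$.
Just before that step, the block still has the value $x_k$.
Apply \eqref{eq:subgrad} at step $t_k$ with $\xi=x_k-v_k$, sum over $k$, and use \eqref{eq:descent}. We obtain
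\begin{equation}\label{eq:first}
D(x)-D(x-v)\le P+\sqrt{2P}\,\|v\|+\sum_k\langle u-u_{t_k-1},A_kv_k\rangle-\tfrac12\|Av\|^2.
\end{equation}

For a right child $\nu$, let $d_\nu$ be the change of $Ax$ during the first run of its left sibling.
The steps before $t_k$ consist of the first runs of the left siblings along the path to the leaf $k$.
Hence $u_{t_k-1}-u$ is the sum of $d_\nu$ over the right children $\nu\ni k$.
At a fixed height $h$ these runs are disjoint in time, so \eqref{eq:ch} gives $\sum_\nu\|d_\nu\|^2\le c_hP$.
Also $\sum_{k\in\nu}A_kv_k=\sum_{k\in\nu}q_k+2^{h-b}Av$, and there are $2^{b-h}$ nodes of that height.
By the Cauchy--Schwarz inequality at each height,
\[
\sum_k\langle u-u_{t_k-1},A_kv_k\rangle=-\sum_\nu\Big\langle d_\nu,\sum_{k\in\nu}A_kv_k\Big\rangle
\le\sum_{h<b}\sqrt{c_hP}\,\big(\beta_{r,h}(v)+\|Av\|\big).
\]
Substitute this into \eqref{eq:first}.
Since $\sqrt{\Gamma P}\|Av\|-\frac12\|Av\|^2\le\frac12\Gamma P$ and $\Gamma\ge2$, we get \eqref{eq:pass}.
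\end{proof}

\medskip\noindent{\it Step 3 (The quadratic case).}

\begin{proof}[Proof of Theorem \ref{th:main}]
For $\calH^\star$ we have $h-h^-\le m-1$.
By Lemma~\ref{lem:pal}(i), \eqref{eq:ch} holds at all heights in the seminorm $\|\cdot\|_N$, with $c_h\le2^m$.
We may thus take $\Gamma=(b+1)^22^m$.

Consider a run of a node of height $h\ge b$, which has $C=2^{h-b}$ passes below it.
Let the run start at $x$ and have progress $P$.
Write $E=E(x)$ and $v=x-x^*$, where $x^*$ is the minimizer nearest to $x$.
By Assumption~\ref{ass}, $\sqrt{2K}\|v\|\le2\sqrt{\kappa E}$.

For each pass $r$ below the node, let $\bar x_r$ be the iterate at the start of its first run, and let $P_r$ be the progress of that run.
These runs are disjoint, so $\sum_rP_r\le P$.
The steps leading from $x$ to $\bar x_r$ form at most $b$ node words.
Hence $\|\bar x_r-x\|_N\le b\sqrt{2^mP}\le\sqrt{\Gamma P}$.
Because $\bar x_r-v-x^*=\bar x_r-x$, it follows that
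\[
D(\bar x_r)-D(\bar x_r-v)=E(\bar x_r)-\tfrac12\|\bar x_r-x\|_N^2\ge E-P-\tfrac12\Gamma P\ge E-\Gamma P.
\]
Sum \eqref{eq:pass} over the $C$ passes, always with this same $v$.
The Cauchy--Schwarz inequality and \eqref{eq:frame} give
\[
C(E-\Gamma P)\le\Gamma P+2\sqrt{\Gamma\kappa PE}.
\]
Divide by $C$ and use $\frac2C\sqrt{\Gamma\kappa PE}\le\frac E2+\frac{2\Gamma\kappa P}{C^2}$. The result is
\begin{equation}\label{eq:contract}
E\le4\Gamma\,(1+\kappa/C^2)\,P.
\end{equation}

Let $C_0=\min\{\sqrt\kappa,K\}$, and choose the smallest $h\in\calH^\star\cup\{2b\}$ with $2^{h-b}\ge C_0$.
Then $C_0\le C\le2^mC_0$.
The entire order is a concatenation of words of height $h$, because such a word is either a palindrome or the root word.
Each has length at most $MKC$.
By \eqref{eq:contract}, at most $5\Gamma(1+\kappa/C^2)\log(1/\epsilon)$ of them reduce the error by the factor $\epsilon$.
The number of updates is at most
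\[
5M\Gamma\,(KC+K\kappa/C)\log(1/\epsilon)\le10M\Gamma2^m(K\sqrt\kappa+\kappa)\log(1/\epsilon).
\]
Finally $M\le4^{\sqrt b}$ and $m\le\sqrt b+1$, and later updates do not increase $E$.
\end{proof}

\medskip\noindent{\it Step 4 (The convex case).}

\begin{proof}[Proof of Theorem \ref{th:convex}]
In case (a), a letter occurs at most $M$ times in a word of height at most $b$.
Lemma~\ref{lem:pal}(iii) therefore allows $\Gamma=(b+1)^22^m(1+2LM)$.
In case (b), we have $M=2$, and the first half of each word of height $\lceil b/2\rceil$ has distinct letters.
Lemma~\ref{lem:pal}(ii) gives $c_h=2^{h-h^-+1}$, and summing two geometric series allows $\Gamma=O(\sqrt K)$.

Consider one period, which starts at $x$ and has progress $P$.
Define $E$, $x^*$ and $\bar x_r$ as in Step 3, so that $\bar x_0=x$.
This time we apply \eqref{eq:pass} with $v_r=\bar x_r-x^*$.
Since $\beta_r(v_r)\le\beta_r(v_0)+\sum_{s=1}^{K-1}\beta_r(\bar x_s-\bar x_{s-1})$, Minkowski's inequality and \eqref{eq:frame} give
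\[
\Big(\sum_r\beta_r(v_r)^2\Big)^{1/2}\le\sqrt{2K}\Big(\|v_0\|+\sum_{s=1}^{K-1}\|\bar x_s-\bar x_{s-1}\|\Big).
\]

To bound the last sum, put $M_1=2^{|\calH\cap(b,2b]|}$.
The period consists of $M_1K$ segments, each a pass word or its reversal, and each $\bar x_s$ occurs at a segment boundary.
A letter occurs $M/M_1$ times in a segment.
By \eqref{eq:descent}, a segment with progress $P'$ moves the iterate by at most $\sqrt{2MP'/M_1}$.
The last sum is thus at most $\sqrt{2MKP}$.

Summing \eqref{eq:pass} over the $K$ passes and using $E(\bar x_r)\ge E-P$, we obtain
\[
K(E-P)\le\Gamma P+2\sqrt{\Gamma\kappa PE}+2K\sqrt{\Gamma M}\,P.
\]
As in Step 3, this implies
\[
E\le\big(2+2\Gamma/K+4\sqrt{\Gamma M}+4\Gamma\kappa/K^2\big)P.
\]
A period has $MK^2$ updates, so
$O\big(M(\Gamma\kappa+\Gamma K+\sqrt{\Gamma M}K^2)\log(1/\epsilon)\big)$
updates suffice.
Inserting the two choices of $\Gamma$ and $M$ proves (a) and (b).
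\end{proof}

\section{Appendix: Proof of Theorem \ref{th:lower}}
With $g_k=0$ and unit vectors $A_k$, we have $E(x)=\frac12\|Ax\|^2$ and $u_t=(I-A_{k_t}A_{k_t}^\top)u_{t-1}$.
If $AA^\top\succeq(K/\kappa)I$, then Assumption~\ref{ass} holds and $u_0$ can be chosen freely.
Since $E$ never increases, it suffices to bound it at one time $T\ge2^{-11}(K\sqrt\kappa+\kappa)$.

\medskip\noindent{\it Step 1 (The case $\kappa\ge K^2$).}
Let $T=\lfloor\kappa/8\rfloor$ and $\lambda=K/\kappa\le1/2$.
The two least frequent indices occur at most $2T/K$ times in total during the first $T$ steps.
Give them unit vectors with inner product $1-\lambda$.
Give the other indices orthonormal vectors orthogonal to these two, and work in the span of all the vectors.
Then $AA^\top\succeq\lambda I$.

Let $u_0\ne0$ lie in the plane of the first two vectors and be orthogonal to one of them.
Every later $u_t$ has the same two properties.
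An update of either index multiplies $\|u\|$ by $1$ or by $1-\lambda$, and other updates do nothing.
Hence $\|u_T\|^2\ge(1-4\lambda T/K)\|u_0\|^2\ge\frac12\|u_0\|^2$.

\medskip\noindent{\it Step 2 (The instance for $\kappa<K^2$).}
Put $\ell=\lfloor K/8\rfloor$, $R=\lfloor\sqrt\kappa/32\rfloor$ and $T=R\ell$.
Then $1\le R\le\ell/2$ and $T\ge2^{-10}K\sqrt\kappa$.

Divide the first $T$ steps into epochs, ending an epoch as soon as it contains $\ell$ distinct indices.
This gives complete epochs $1,\dots,J$ with $J\le R$, and a possibly empty remainder, called epoch $J+1$.
Let $T_r$ be the length of epoch $r$, with $T_0=0$.

For $r=1,\dots,J$ in turn, choose an index $j_r$ that occurs in epoch $r$ and differs from $j_1,\dots,j_{r-1}$.
There are at least $\ell/2$ candidates.
We take one whose number $n_r$ of occurrences in epochs $r-1$, $r$ and $r+1$ is smallest. Then
\begin{equation}\label{eq:count}
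\sum_{r=1}^Jn_r\le\sum_{r=1}^J\frac{2(T_{r-1}+T_r+T_{r+1})}\ell\le6R.
\end{equation}
Let $t_r$ be the first occurrence of $j_r$ in epoch $r$, and put $t_0=1$ and $t_{J+1}=T+1$.
For $0\le r\le J$, let $I_r=[t_r,t_{r+1})$, and let $S_r$ be the set of indices updated during $I_r$.
The interval $I_r$ lies within epochs $r$ and $r+1$, so $|S_r|\le K/4$.

We work in a space with orthonormal basis $f,e_0,\dots,e_J$ and assign three kinds of vectors.
\begin{enumerate}
\item For $1\le r\le J$, put $A_{j_r}=(e_r-e_{r-1})/\sqrt2$.
\item For $0\le r\le J$, choose $\lceil K/\kappa\rceil$ unused indices outside $S_r$ and give them the vector $e_r$.
This is possible, since the first two kinds use at most $R+2R(K/\kappa+1)\le K/2$ indices.
\item Let $V$ be the set of remaining indices, so that $|V|\ge K/2$. For $k\in V$, put
\[
\xi_{kr}=\begin{cases}-1,&k\in S_r,\\ |V\cap S_r|/|V\setminus S_r|,&k\notin S_r,\end{cases}
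\qquad
a_k=\sqrt{\frac2\kappa}\,f+\frac1{2\sqrt R}\sum_{r=0}^J\xi_{kr}e_r,
\]
and $A_k=a_k/\|a_k\|$.
\end{enumerate}

We have $|\xi_{kr}|\le1$ and $J+1\le2R$, so $\|a_k\|\le1$ and $A_kA_k^\top\succeq a_ka_k^\top$.
Since $\sum_{k\in V}\xi_{kr}=0$ for each $r$, the matrix $\sum_{k\in V}a_ka_k^\top$ has no entries coupling $f$ to the $e_r$.
Its $f$-entry is $2|V|/\kappa\ge K/\kappa$.
Together with the vectors of the second kind, this gives $AA^\top\succeq(K/\kappa)I$.

\medskip\noindent{\it Step 3 (Comparison with a reference path).}
Let $U=\sqrt{8R/\kappa}$.
Define $\hat u_t=f+Ue_r$ for $t\in I_r$, and start from $u_0=\hat u_0=f+Ue_0$.
Fix $t$ and write $a=A_{k_t}$.
The reference path changes only at the times $t_1,\dots,t_J$, and then along $a$.
Thus $\hat u_t-\hat u_{t-1}$ is always a multiple of $a$, and
\[
u_t-\hat u_t=(I-aa^\top)(u_{t-1}-\hat u_{t-1})-aa^\top\hat u_t.
\]
The two terms on the right are orthogonal, so
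\[
\|u_t-\hat u_t\|^2\le\|u_{t-1}-\hat u_{t-1}\|^2+(a^\top\hat u_t)^2.
\]

Let $t\in I_r$, so that $k_t\in S_r$.
If $a$ is of the second kind, then $a=e_s$ with $s\ne r$, and $a^\top\hat u_t=0$.
If $a$ is of the third kind, then $a_{k_t}^\top\hat u_t=\sqrt{2/\kappa}-U/(2\sqrt R)=0$.
If $k_t=j_s$, then $(a^\top\hat u_t)^2$ equals $U^2/2$ for $t\in I_{s-1}\cup I_s$ and vanishes otherwise.
There are at most $n_s$ such steps. By \eqref{eq:count},
\[
\|u_T-\hat u_T\|^2\le3RU^2=24R^2/\kappa<1/16.
\]
Finally $\|\hat u_T\|=\|u_0\|\ge1$, so $\|u_T\|\ge\frac34\|u_0\|$.
Therefore $E(\xt T)\ge\frac9{16}E(\xt0)$. \qed

\end{document}
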